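# Sharp lower bounds for test versus test comparisons in augmented block designs

Claude

*Autonomous unpublished manuscript*

*Abstract*: We examine how far the lower bounds of Mukerjee (2023) on the *A*-criteria for augmented block designs can be raised. Suppose there are $b$ blocks, each with $k$ control plots, and $v$ controls. For $v\ge k$ and equally distributed test treatments, we determine the minimum of the test versus test criterion over all connected designs to within $3/(b-1)$. The approximating value is piecewise linear in $v$. It shows that the existing bound can be raised by a factor approaching $(7-2\sqrt6)/2\approx1.0505$, and never by more. For unequally distributed test treatments and $v\le b(k-1)$, an apportionment problem gives a bound that is asymptotically exact when $k$ is fixed and the largest share of test treatments in a block tends to zero. Finally, for fixed $k\ge 3$ and $v$ proportional to $b\to\infty$, we bound the other two *A*-criteria in terms of the test versus test criterion over an explicit range. This trade-off is attained in the limit by a family of designs.

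*Key words*: *A*-criterion; apportionment; design-independent lower bound; effective resistance; spanning tree; unequal replication.

## 1. Introduction

An augmented block design accommodates many unreplicated test treatments together with some controls. The subdesign occupied by the controls, called the primal, supplies all the information on block effects. It therefore governs the precision of the test versus test (*tt*), control versus test (*ct*) and control versus control (*cc*) comparisons. The first of these is the main purpose of the experiment.

Such designs go back to Federer (1956). Herzberg and Jarrett (2007) studied *A*-optimality for *tt* comparisons within a class of equireplicate primals, and Haines (2021) gave variance formulae and algorithms for general primals. Mukerjee (2023) derived lower bounds valid for all connected primals and used them to define efficiencies. His *tt* bound applies the arithmetic mean-harmonic mean inequality to the eigenvalues of the dual design. The same bound is used by Bailey and Mukerjee (2026) for partially replicated designs. Bounds using higher moments, such as that of Tjur (1990), assume equal replication. For ordinary designs in blocks of size two, Johnson and Walters (2022) gave upper and lower bounds on the limiting optimum of the *A*-criterion.

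These works leave open the true minimum of the *tt* criterion for general parameters, and the cost of approaching it. Our contributions are as follows.

(a) For all $b$, $k$ and $v\ge k$, with equally distributed test treatments, we give a lower bound and a construction whose *tt* criterion values differ by at most $3/(b-1)$. The competing primals need not be binary or equireplicate. This yields the exact worst-case slack in the bound of Mukerjee (2023).

(b) For unequally distributed test treatments and $v\le b(k-1)$, we obtain a bound that is asymptotically exact for fixed $k$, provided the largest share of test treatments in a block tends to zero.

(c) For fixed $k\ge3$ and $v/b$ tending to a positive limit, we obtain a trade-off between the three criteria over an explicit range. It is attained in the limit when some, but not all, control plots of each block go to controls that occur in every block, and the other controls form an equireplicate design without short cycles.

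To illustrate (a), take $(b,v,k)=(61,93,3)$. The *tt* criterion is determined by the trace of a certain matrix, for which the existing bound is 40. We show that this trace is at least 43.5 and that 45 is attainable. To illustrate (c), let $k=4$ and $v/b\to1$. Then *tt* efficiency 0.99, the target proposed by Mukerjee (2023), forces the *cc* efficiency below 0.39 for large $b$.

Section 2 fixes the notation. Sections 3, 4 and 5 deal with (a), (b) and (c), and Section 6 contains some remarks. The longer proofs are in the appendices.

## 2. Preliminaries

We use the fixed effects additive model with uncorrelated errors of unit variance. The primal has $v\ge2$ controls in $b\ge2$ blocks of size $k\ge2$. Its $v\times b$ incidence matrix is $N$, its replication numbers are $r_1,\dots,r_v$, and $R=\operatorname{diag}(r_1,\dots,r_v)$. Let $D=D(b,v,k)$ be the class of connected primals, assumed nonempty. Put

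$$n=bk-v,$$

so that $n\ge b-1$. The intrablock matrices of the primal and its dual are

$$C=R-k^{-1}NN^T,\qquad \tilde C=kI_b-N^TR^{-1}N .$$

A superscript $+$ denotes the Moore-Penrose inverse, and nnd stands for nonnegative definite.

Form a bipartite network on the controls and blocks, with one edge of unit resistance for each plot of the primal. Write $\Omega$ for effective resistance in this network. The variance of an estimated difference between controls $i$ and $i^*$ is $\Omega(i,i^*)$. For two test treatments in blocks $j$ and $j^*$ it is $2+\Omega(j,j^*)$. For control $i$ and a test treatment in block $j$ it is $1+\Omega(i,j)$. This is the network form of Proposition 2 of Mukerjee (2023); see Tjur (1991) and Bailey and Cameron (2013) for the correspondence. With $s$ test treatments in every block, the average variances are

$$A_{cc}=\frac{2\operatorname{tr}(C^+)}{v-1},\qquad A_{tt}(s)=2+\frac{2s\operatorname{tr}(\tilde C^+)}{bs-1},\qquad A_{ct}=1+\frac1{vb}\sum_{i,j}\Omega(i,j).\tag{1}$$

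The *tt* bound of Mukerjee (2023) results from

$$\operatorname{tr}(\tilde C^+)\ge\tilde L=(b-1)^2/n .\tag{2}$$

Throughout, efficiency means the ratio of his bound to the criterion value. In particular,

$$A_{tt}\text{eff}=\frac{1+\tilde L/(b-1)}{1+\operatorname{tr}(\tilde C^+)/(b-1)}$$

is the *tt* efficiency at $s=1$. It does not exceed the efficiency at any other $s$.

## 3. The minimum of the $A_{tt}$-criterion

*3.1 Lower bound and construction*

For a positive integer $a$, let

$$U(a)=\frac{(b-1)(2a+1)-n}{a(a+1)} .$$

**Theorem 1.** (a) *For every primal in $D$ and every positive integer $a$,*

$$\operatorname{tr}(\tilde C^+)\ \ge\ U(a)-\frac{2a+1}{a(a+1)}\ =\ \frac{(b-2)(2a+1)-n}{a(a+1)} .\tag{3}$$

(b) *If $v\ge k$ and $a=\lfloor n/(b-1)\rfloor$, then $D$ contains a binary primal with $\operatorname{tr}(\tilde C^+)=U(a)$.*

By (1), the primal in (b) has $A_{tt}(s)$ within $3/(b-1)$ of the minimum, for every $s$. The value $U(a)$ is what one would get if the positive eigenvalues of $\tilde C$ were integers, as nearly equal as possible. The eigenvalues need not be integers, but (3) says that this freedom can save only a bounded amount.

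*Proof.* We begin with (b). Write $n=a(b-1)+e$ with $0\le e<b-1$. As $v\ge k$, we have $1\le a\le k$, and $e=0$ if $a=k$. Fill a $k\times b$ array, whose columns are the blocks, using disjoint sets of controls in different rows.

- Each of the first $a$ rows contains a single control, repeated $b$ times.
- If $a<k$, the next row contains exactly $b-e$ distinct controls, in any arrangement.
- Every remaining row contains $b$ distinct controls.

This uses $v$ controls. The rows of the three kinds contribute to $\tilde C$, respectively, $I_b-b^{-1}1_b1_b^T$, an orthogonal projector of rank $e$ annihilating $1_b$, and zero. The positive eigenvalues of $\tilde C$ are therefore $a+1$ and $a$, with multiplicities $e$ and $b-1-e$. Their reciprocals sum to $U(a)$.

We turn to (a). Put $\alpha=2a+1$ and $\pi=a(a+1)$. Controls with $r_i=1$ contribute nothing to $\tilde C$, so their plots are ignored. For any other plot $p$, let $j(p)$ be its block and let $x_p\le1/2$ be the reciprocal of the replication of its control. For each block $j$ define, summing over its plots,

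$$c_j=\sum_p(1-x_p),\qquad \eta_j=\sum_px_p(1-x_p),\qquad \zeta_j=\sum_px_p(1-x_p)(1-2x_p).$$

Then $\sum_jc_j=n$.

Let $M=(m_{jl})$, where $m_{jl}$ is the sum of $x_p$ over the ordered pairs $(p,p')$ of distinct plots that carry the same control and have $j(p)=j$, $j(p')=l$. The matrix $M$ is symmetric, with nonnegative entries and row sums $c_j$. Its diagonal may be nonzero for a non-binary primal. With $\Gamma=\operatorname{diag}(c_j)$, we have $\tilde C=\Gamma-M$.

Call block $j$ *light* if $c_j\le a+1$ and *heavy* otherwise. Define

$$(w_j,t_j)=\begin{cases}(1,\ \alpha-c_j)&\text{if $j$ is light},\\ \big((a+1)/c_j,\ \pi/c_j\big)&\text{if $j$ is heavy},\end{cases}\qquad \delta_j=1-w_j .$$

Let $W=\operatorname{diag}(w_j)$, $T=\operatorname{diag}(t_j)$, $B=WMW$ and $X=T+B$. The $j$th row sum of $X$ is at most $t_j+w_jc_j\le\alpha$.

For any contrast vector $z$ and any vector $y$, we have $z^T\tilde C^+z\ge2y^Tz-y^T\tilde Cy$. Take $z$ and $y$ to be the $j$th columns of $I_b-b^{-1}1_b1_b^T$ and $X/\pi$, and sum over $j$. This gives

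$$\pi^2\operatorname{tr}(\tilde C^+)\ge Q-2\pi\alpha,\qquad\text{where } Q=2\pi\operatorname{tr}(X)-\operatorname{tr}(X\tilde CX).\tag{4}$$

Collecting terms by their degree in $M$, we get $Q=Q_0+Q_1+Q_2+Q_3$, where

$$Q_0=\sum_j(2\pi t_j-c_jt_j^2),\qquad Q_1=\sum_jm_{jj}\{2w_j^2(\pi-c_jt_j)+t_j^2\},$$

$$Q_2=\tfrac12\sum_{j,l}m_{jl}^2F_{jl},\qquad Q_3=\operatorname{tr}(B^2M),$$

$$F_{jl}=2(t_j+t_l)w_jw_l-(c_j+c_l)w_j^2w_l^2 .$$

For a light block, $c_jt_j\le\alpha^2/4=\pi+1/4$ and $t_j\ge1$. For a heavy block, $c_jt_j=\pi$. Hence $Q_1\ge0$.

Now put $\varphi_j=2\alpha-3\max(c_j,a+\frac12)$ for light blocks and $\varphi_j=-2a\delta_j$ for heavy blocks. Two elementary inequalities are proved in Appendix 1:

$$F_{jl}\ge\max(0,\varphi_j+\varphi_l),\tag{5}$$

$$E_j:=2\pi t_j-c_jt_j^2-\pi(\alpha-c_j)+\varphi_j\eta_j+(1-4\delta_j)\zeta_j\ \ge\ 0.\tag{6}$$

The square $m_{jl}^2$ is at least the sum of $x_p^2$ over the pairs defining $m_{jl}$. A plot $p$ whose control has replication $r$ is the first member of $r-1$ pairs, and $(r-1)x_p^2=x_p(1-x_p)$. Thus (5) gives

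$$Q_2\ge\sum_j\varphi_j\eta_j .$$

Next, expand $Q_3$ in terms of pairs of plots. All terms are nonnegative. Retain only those formed by ordered triples $(p,p',p'')$ of distinct plots carrying the same control. Such a term equals

$$x_p^3\,w_{j(p)}^2w_{j(p')}w_{j(p'')}\ \ge\ x_p^3\{1-2\delta_{j(p)}-\delta_{j(p')}-\delta_{j(p'')}\}.$$

Since $(r-1)(r-2)x_p^3=x_p(1-x_p)(1-2x_p)$, summation gives

$$Q_3\ge\sum_j(1-4\delta_j)\zeta_j .$$

By (6), it follows that $Q\ge\pi\sum_j(\alpha-c_j)=\pi(b\alpha-n)$. Substitution in (4) proves (3). □

The proof of (a) never uses the constancy of the block size. By duality, (3) also bounds the trace of the Moore-Penrose inverse of the intrablock matrix of *any* connected block design for $b$ treatments, with arbitrary block sizes. In that setting, $n$ is the number of plots minus the number of blocks.

*3.2 Comparison with the existing bound*

Let $v\ge k$, and write $m=n/(b-1)=a+\theta$ with $a$ an integer and $0\le\theta<1$. Then

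$$U(a)-\tilde L=\frac{(b-1)\,\theta(1-\theta)}{a(a+1)m}.\tag{7}$$

So (3) improves on (2) exactly when $(b-1)\theta(1-\theta)>(2a+1)m$. For small designs such as those in Table 1 of Mukerjee (2023), (2) remains the better bound. If $k$ is fixed, $b\to\infty$ and $v/b\to\rho$, then (3) is asymptotically exact, whereas (2) is so only when $\rho$ is an integer.

**Corollary 1.** *For each $k\ge2$,*

$$\inf_{b,\ v\ge k}\ \max_{D(b,v,k)}A_{tt}\text{eff}=\frac{14+4\sqrt6}{25}=0.9519\ldots$$

*Proof.* Consider the primal of Theorem 1(b). If $a\ge2$, then (7) gives

$$1-A_{tt}\text{eff}\le\frac{\theta(1-\theta)}{a(a+1)(m+1)}\le\frac1{72}.$$

If $a=1$, its efficiency is $2(m+1)/\{m(5-m)\}$. This is least at $m=\sqrt6-1$, where it has the stated value. Conversely, let $b\to\infty$ and $v/b\to k+1-\sqrt6$. Then $m\to\sqrt6-1$, and (3) shows that no primal does better in the limit. □

The reciprocal of this constant is $(7-2\sqrt6)/2$, the factor quoted in the abstract.

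For $v\le b$, an easier argument in the spirit of Roy (1958) is available. At least $b-v$ eigenvalues of $\tilde C$ then equal $k$, so that

$$\operatorname{tr}(\tilde C^+)\ge\frac{b-v}{k}+\frac{(v-1)^2}{v(k-1)} .$$

For $k\le v\le b$ this is already within $1/\{k(k-1)\}$ of $U(a)$. The main content of Theorem 1 thus lies in the range $b<v\le b(k-1)+1$, where rank considerations give nothing.

**Example 1.** The term subtracted from $U(a)$ in (3) is of the right order in $a$. Let $q\ge9$ be a power of 3. Take as primal a square lattice design with $v=q^2$, $k=q$ and $r=2q/3$ replicates, so that $b=rq$. The positive eigenvalues of $\tilde C$ are $q-3/2$ and $q$, with multiplicities $r(q-1)$ and $r-1$. Here $a=q-2$, and

$$U(a)-\operatorname{tr}(\tilde C^+)=\frac1{a(a+1)}\left\{\frac{r(q-1)}{4q-6}-\frac{2(r-1)}q\right\}\sim\frac1{6a}\qquad(q\to\infty).$$

Hence the subtracted term, which is about $2/a$, cannot be replaced by $o(1/a)$. □

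## 4. Unequally distributed test treatments

Suppose block $j$ contains $s_j\ge1$ test treatments. Put $S=\sum_js_j$ and $s_{\max}=\max_js_j$. The *tt* criterion becomes

$$A_{tt}(s^\#)=2+\frac{2K}{S-1},\qquad K=\frac1S\sum_{j<j^*}s_js_{j^*}\Omega(j,j^*).$$

Assume $v\le b(k-1)$, so that there is at least one degree of freedom for error, and define

$$\Psi=\min\Big\{\sum_j s_j/h_j:\ h_j\in\{1,\dots,k\},\ \sum_jh_j=n\Big\}.$$

This is the apportionment problem of Huntington (1928), with $n$ seats, populations $\sqrt{s_j}$ and a ceiling $k$. It is solved by starting from $h_j=1$ and repeatedly increasing an $h_j<k$ for which $s_j/\{h_j(h_j+1)\}$ is largest.

**Theorem 2.** *If $v\le b(k-1)$, then*

$$\Psi-2(\Psi s_{\max})^{1/2}\ \le\ \min_DK\ \le\ \Psi+(k-1)s_{\max}.$$

*In particular, for fixed $k$,*

$$\min_DA_{tt}(s^\#)=2+2\Psi/S+O\{(s_{\max}/S)^{1/2}\}.$$

The proof appears in Appendix 2. It shows where the integers come from. In a spanning tree of the network, each control is attached to a parent block, and $h_j$ counts the plots of block $j$ not used for such attachments.

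**Example 2.** Let $k=3$ and $v=b$, with $s_j=10$ in half of the blocks and $s_j=20$ in the rest. The minimum defining $\Psi$ is attained with every $h_j=2$, so $\min_DA_{tt}(s^\#)\to3$ as $b\to\infty$. The bound (18) of Mukerjee (2023) tends to 2.815. Relative to that bound, no design has limiting efficiency above 0.939, although $v/b$ is an integer. □

## 5. The trade-off between the three criteria

The primals of Theorem 1(b) can leave many controls unreplicated, which harms the *cc* and *ct* comparisons. We now quantify this conflict. Fix $k\ge3$, $s$ and $\rho>0$. For $u>0$, let

$$g(u)=\frac{1+\rho/u}{k},\qquad \gamma(u)=(1+u)\{(1+u)g(u)-1\}.\tag{8}$$

The function $g$ is strictly decreasing. Also,

$$k\gamma'(u)=2u+2-k+\rho(1-u^{-2}),\tag{9}$$

so $\gamma$ is strictly increasing for $u\ge u_*=\max(1,k/2-1)$.

**Theorem 3.** *Consider sequences of connected primals with $b\to\infty$ and $v/b\to\rho$.*

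(a) *Let $u>u_*$. If $\limsup A_{tt}(s)\le2+2g(u)$, then $\liminf A_{cc}\ge2\gamma(u)$. If $A_{tt}(s)\to2+2g(u)$, then also $\liminf A_{ct}\ge1+g(u)+\gamma(u)$.*

(b) *Let $\rho=\ell/r$ for integers $r\ge1$ and $1\le\ell\le k-1$, and let $u$ be the positive root of*

$$u(u+1+\rho-k)=(k-\ell)/r.\tag{10}$$

*Suppose $u>u_*$, as is always the case for $r\ge2$. Then there is a sequence of binary primals, with $k-\ell$ controls in every block and all other controls replicated $r$ times, along which*

$$A_{tt}(s)\to2+2g(u),\qquad A_{cc}\to2\gamma(u),\qquad A_{ct}\to1+g(u)+\gamma(u).$$

The proof appears in Appendix 3.

The choice $u=k-\rho$ is instructive. It is admissible when $\rho<\min(k-1,k/2+1)$, and $2+2g(u)$ is then the limit of the existing *tt* bound. Moreover, $2\gamma(u)=2+2g(u)$. Thus, in this range, a design whose *tt* efficiency tends to one compares its controls, on average and in the limit, no more precisely than its unreplicated test treatments.

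**Example 3.** Let $k=4$ and $\rho=1$. The bounds of Mukerjee (2023) on $A_{tt}(s)$, $A_{cc}$ and $A_{ct}$ tend to $8/3$, $2/3$ and $79/48$. In Theorem 3(b) we may take $\ell=r\in\{1,2,3\}$, and then $u=1+2/\sqrt r$. Table 1 shows the resulting limits, with efficiencies in parentheses. In each row, no sequence of primals can improve one of $A_{tt}(s)$ and $A_{cc}$ without worsening the other.

Table 1. *Limiting criteria values and efficiencies for $k=4$, $v/b\to1$*

| $r$ | Controls occurring in every block | $A_{tt}(s)$ | $A_{cc}$ | $A_{ct}$ |
|---|---|---|---|---|
| 1 | 3 | 2.667 (1.000) | 2.667 (0.250) | 2.667 (0.617) |
| 2 | 2 | 2.707 (0.985) | 1.414 (0.471) | 2.061 (0.799) |
| 3 | 1 | 2.732 (0.976) | 0.976 (0.683) | 1.854 (0.888) |

A *tt* efficiency of 0.99 corresponds to $u\approx2.583$ and $\gamma(u)\approx0.869$. By Theorem 3(a), the limiting *cc* efficiency is then at most 0.384. □

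## 6. Concluding remarks

For equally distributed test treatments and $v\ge k$, Theorem 1 leaves a gap of at most $3/2$ in $\operatorname{tr}(\tilde C^+)$. We have not determined the exact minimum within this gap, and Example 1 shows that $U(a)$ is not always that minimum. It is also natural to ask whether the square root term in Theorem 2 can be replaced by a multiple of $s_{\max}$.

Theorem 3 is asymptotic, and we have shown it to be sharp only at the points listed in part (b). Between these points the true frontier remains open. Table 1 also suggests a practical caution. When there are many blocks and controls, the last few percent of *tt* efficiency can be very costly for the other comparisons.

## Appendix 1: Proofs of (5) and (6)

*Proof of* (5). If both blocks are light, then $F_{jl}=4\alpha-3c_j-3c_l$. This is at least $2(a-1)\ge0$ and at least $\varphi_j+\varphi_l$.

If both are heavy, then $F_{jl}=(a-1)w_jw_l(w_j+w_l)\ge0\ge\varphi_j+\varphi_l$.

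Let $j$ be light and $l$ heavy, and put $c^*=\max(c_j,a+\frac12)\le a+1$. Since $t_l=aw_l$ and $c_lw_l=a+1$,

$$F_{jl}=(3a+1-2c_j)w_l+(2a-c_j)w_l^2\ \ge\ (3a+1-2c^*)w_l+(2a-c^*)w_l^2 .$$

Both coefficients on the right are nonnegative, so $F_{jl}\ge0$. Using $w_l^2\ge1-2\delta_l$, we also get

$$F_{jl}\ge(5a+1-3c^*)-(7a+1-4c^*)\delta_l\ \ge\ \varphi_j+(a-1)-(3a-1)\delta_l\ \ge\ \varphi_j-2a\delta_l .\qquad\square$$

*Proof of* (6). We drop the subscript $j$.

First let the block be heavy. The first three terms of $E$ sum to

$$\pi(c-a)(c-a-1)/c=ac\delta(1+a\delta).$$

We have $\eta\le c/2$, $0\le\zeta\le c/8$ and $1-4\delta\ge-4\delta^2$. Hence

$$E\ge ac\delta(1+a\delta)-ac\delta-c\delta^2/2\ge0 .$$

Now let the block be light, so that

$$E=(\alpha-c)(c-a)(c-a-1)+\varphi\eta+\zeta .$$

If $c\le a$, every term is nonnegative. Otherwise write $c=a+1-z$ with $0\le z<1$. We must show that

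$$\varphi\eta+\zeta\ge z(1-z)(a+z).\tag{A.1}$$

Since $c+\sum_px_p$ is an integer, $\sum_px_p$ belongs to $\{z,z+1,z+2,\dots\}$.

If $z\ge1/2$, then $\varphi=a+\frac12$ and $\eta\ge z/2$. Also $(1-z)(a+z)\le(a+\frac12)/2$, because the left side decreases in $z$. This gives (A.1).

If $z<1/2$, then $\varphi=a-1+3z$, and

$$\varphi\eta+\zeta=\sum_px_p(1-x_p)(a+3z-2x_p).$$

When $\sum_px_p=z$, each $x_p\le z$, so the sum is at least $z(1-z)(a+z)$. When $\sum_px_p\ge1+z$, we use $x_p\le1/2$ to bound the sum below by

$$\tfrac12(1+z)(a-1+3z)\ \ge\ (a-1)z+z(1+z)\ =\ z(a+z).$$

Thus (A.1) holds in all cases. □

## Appendix 2: Proof of Theorem 2

Let $\Lambda=\operatorname{diag}(s_j)$, and let $0=\mu_1<\mu_2\le\dots\le\mu_b$ be the eigenvalues of $\tilde C_s=\Lambda^{-1/2}\tilde C\Lambda^{-1/2}$. The matrix $\Lambda^{-1/2}\tilde C_s^+\Lambda^{-1/2}$ is a generalized inverse of $\tilde C$ that annihilates $(s_1,\dots,s_b)^T$. Using it to evaluate the resistances gives

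$$K=\sum_{i\ge2}1/\mu_i .$$

*Lower bound.* We pass to a rooted network, a device also used by Johnson and Walters (2022). For $\varepsilon>0$, let $G=(\tilde C+\varepsilon\Lambda)^{-1}$. Then

$$\sum_js_jG_{jj}=\sum_{i\ge1}\frac1{\mu_i+\varepsilon}\le K+\frac1\varepsilon.\tag{A.2}$$

Add a root to the network, joined to block $j$ by an edge of conductance $\varepsilon s_j$. Give each spanning forest a weight equal to the product of its conductances. By the matrix-tree theorem, $G_{jj}=Z_j/Z$. Here $Z$ is the total weight of the spanning trees, and $Z_j$ is that of the two-component spanning forests separating $j$ from the root.

Orient a spanning tree towards the root. Each control has a block as its parent. Let $h_j$ be $k$ minus the number of controls whose parent is $j$. Then $h_j\in\{0,\dots,k\}$ and $\sum_jh_j=n$.

Deleting the parent edge of $j$ produces a forest counted in $Z_j$, and this forest determines $h_j$. At most $h_j$ of the unit edges at $j$ leave the component of $j$. So the trees producing a given forest have total weight at most $h_j+\varepsilon s_j$ times the weight of that forest. For a random spanning tree chosen with probability proportional to its weight, it follows that

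$$G_{jj}\ge \mathrm E\{1/(h_j+\varepsilon s_j)\}.$$

Therefore

$$\sum_js_jG_{jj}\ge\min\sum_j\frac{s_j}{h_j+\varepsilon s_j},\tag{A.3}$$

where the minimum is over $h_j\in\{0,\dots,k\}$ with sum $n$.

Put $\omega=(s_{\max}/\Psi)^{1/2}$. The lower bound is trivial if $\omega>1$, so assume $\omega\le1$ and take $\varepsilon=\omega/s_{\max}$. If some $h_j=0$, then some $h_l\ge2$, because $n\ge b$. Transfer one unit from $l$ to $j$. The $j$th term in (A.3) falls by $1/\{\varepsilon(1+\varepsilon s_j)\}\ge s_{\max}/2$, while the $l$th rises by at most $s_{\max}/2$.

We may thus assume that all $h_j\ge1$. Then $h_j+\varepsilon s_j\le(1+\omega)h_j$, so the minimum in (A.3) is at least $\Psi/(1+\omega)$. By (A.2),

$$K\ge\Psi(1-\omega)-s_{\max}/\omega=\Psi-2(\Psi s_{\max})^{1/2}.$$

*Upper bound.* Take $h_1,\dots,h_b$ attaining $\Psi$. In row $i$ of a $k\times b$ array, put one new control in all the columns with $h_j\ge i$, and distinct new controls in the other columns. This uses $v+\max_jh_j$ controls.

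The resulting $\tilde C$ equals $\operatorname{diag}(h_j)$ minus an nnd matrix of rank at most $k$. By interlacing, $\mu_{i+k}$ is at least the $i$th smallest of the ratios $h_j/s_j$. The first row contains a single control, so $\tilde C-(I_b-b^{-1}1_b1_b^T)$ is nnd and $\mu_2\ge1/s_{\max}$. Hence $K\le\Psi+(k-1)s_{\max}$.

Finally, identify controls with one another until exactly $v$ remain. Identifying vertices cannot increase any effective resistance, so the bound persists. The last assertion of the theorem follows because $\Psi\le S$. □

## Appendix 3: Proof of Theorem 3

Write $g(u;\kappa,\rho)$ and $\gamma(u;\kappa,\rho)$ for the functions in (8) with $k$ replaced by a real number $\kappa$.

**Lemma 1.** *For a connected primal and $\kappa>k$, let*

$$G=\begin{pmatrix}R&-N\\-N^T&\kappa I_b\end{pmatrix}^{-1}.$$

*Let $\bar x$ and $\bar y$ be the means of the diagonal entries of $G$ over the controls and the blocks, respectively. Then $\bar y=g(u_0;\kappa,v/b)$ for a unique $u_0>0$. If $u_0\ge\max(1,\kappa/2-1)$, then $\bar x\ge\gamma(u_0;\kappa,v/b)$.*

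*Proof.* The matrix being inverted is positive definite and irreducible, with nonpositive off-diagonal entries. Hence all entries of $G$ are positive. For an edge $e$ joining control $i$ and block $j$, put

$$x_e=G_{ii},\qquad y_e=G_{jj},\qquad w_e=G_{ij},\qquad u_e=x_e/w_e-1 .$$

By the maximum principle, the $i$th column of $G$ is largest at $i$, so $u_e\ge0$. The diagonal entries of $G^{-1}G=I$ give

$$\sum_{e\ni i}w_eu_e=1,\qquad z_j:=\sum_{e\ni j}w_e=\kappa G_{jj}-1.\tag{A.4}$$

Write $z_e=z_j$ for $e\ni j$, and let $Z=\sum_ew_e$. Then $\bar y=(1+Z/b)/\kappa$. Thus $u_0=v/Z$, which by (A.4) is the mean of the $u_e$ with weights $w_e$.

The inverse of the $2\times2$ submatrix of $G$ on $\{i,j\}$ is a Schur complement of $G^{-1}$. Its off-diagonal entry is at most $-1$, so

$$w_e\ge x_ey_e-w_e^2 .$$

(On a tree this is an equality, familiar from Gaussian belief propagation; see Malioutov et al., 2006.) Dividing by $w_e$ gives $1+w_e\ge(1+u_e)y_e$, and hence

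$$x_e\ge(1+u_e)\{(1+u_e)y_e-1\}.$$

Let $H(u)=u(1+u)(1+u-\kappa)$. By (A.4),

$$\kappa v\bar x=\kappa\sum_ew_eu_ex_e\ \ge\ \sum_ew_e\{H(u_e)+z_eu_e(1+u_e)^2\}.$$

Put $\xi=(Z/b)(1+u_0)\sqrt{u_0}$ and $f(u)=H(u)+2\xi(1+u)\sqrt u$. For $z>0$ we have $zu(1+u)^2\ge2\xi(1+u)\sqrt u-\xi^2/z$. Since $\sum_ew_e/z_e=b$, it follows that

$$\kappa v\bar x\ge\sum_ew_ef(u_e)-b\xi^2 .$$

For $u\ge0$, the difference $f(u)-f(u_0)-f'(u_0)(u-u_0)$ equals

$$(u-u_0)^2(u+2u_0+2-\kappa)+\xi(\sqrt u-\sqrt{u_0})^2\Big(2\sqrt u+\sqrt{u_0}-\frac1{\sqrt{u_0}}\Big).$$

This is nonnegative by the condition on $u_0$. Consequently,

$$\kappa v\bar x\ge Zf(u_0)-b\xi^2=v(1+u_0)\{(1+u_0)(1+Z/b)-\kappa\}=\kappa v\,\gamma(u_0;\kappa,v/b).\qquad\square$$

*Proof of* (a). Let $\kappa=k+\varepsilon$. The submatrix of $G$ on the blocks is $(\tilde C+\varepsilon I_b)^{-1}$. The submatrix on the controls is the inverse of $R-\kappa^{-1}NN^T$, which dominates both $C$ and $(\varepsilon/\kappa)I_v$ in the nnd order. Comparing eigenvalues,

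$$b\bar y\le\operatorname{tr}(\tilde C^+)+1/\varepsilon,\qquad v\bar x\le\operatorname{tr}(C^+)+\kappa/\varepsilon.\tag{A.5}$$

Fix $u'\in(u_*,u)$. Take $\varepsilon$ so small that $u'\ge\kappa/2-1$ and $g(u';\kappa,\rho)>g(u)$. By the hypothesis, (1) and (A.5), we have $\bar y\le g(u';\kappa,v/b)$ for large $b$, so $u_0\ge u'$. Lemma 1 and the derivative (9), with $\kappa$ in place of $k$, now give $\bar x\ge\gamma(u';\kappa,v/b)$. Thus

$$\liminf\operatorname{tr}(C^+)/v\ge\gamma(u';\kappa,\rho).$$

Letting $\varepsilon\to0$ and then $u'\to u$ proves the assertion on $A_{cc}$.

Effective resistances are squared Euclidean distances. The mean squared distance between two point sets is at least the sum of their mean squared distances from their own centroids. Applied to the controls and the blocks, this yields

$$A_{ct}\ge1+\operatorname{tr}(C^+)/v+\operatorname{tr}(\tilde C^+)/b,$$

which proves the assertion on $A_{ct}$. □

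*Proof of* (b). By (10), $u>k-1-\rho$. If $r\ge2$, then $\rho\le(k-1)/2$, and so $u>(k-1)/2\ge u_*$.

For any integers $\ell,r\ge2$, there are finite bipartite graphs of arbitrarily large girth with degrees $\ell$ on one side and $r$ on the other (Füredi et al., 1995). If $\ell=1$ or $r=1$, use disjoint stars. Choose a sequence of such graphs whose size and girth tend to infinity. Regard the vertices of degree $\ell$ as blocks and the others as controls, and add $k-\ell$ further controls to every block. The resulting primals are binary and connected, and $v/b\to\rho$.

Resistances involving an added control are bounded and form a vanishing proportion of all pairs, so they may be ignored. By symmetry, the added controls can be merged into one vertex without changing any other resistance. Ground this vertex. For the remaining vertices $p$ and $q$,

$$\Omega(p,q)\le G_{pp}+G_{qq},\qquad G=(\Delta-P)^{-1}=\sum_{i\ge0}(\Delta^{-1}P)^i\Delta^{-1}.$$

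Here $P$ is the adjacency matrix of the chosen graph, and $\Delta$ is diagonal, with entries $r$ for controls and $k$ for blocks. The norm of $\Delta^{-1/2}P\Delta^{-1/2}$ is $(\ell/k)^{1/2}<1$, so the series converges at a uniform geometric rate. As the girth grows, $G_{pp}$ therefore tends, uniformly in $p$, to the corresponding sum on the tree with degrees $\ell$ and $r$.

That sum is at most $f(p)$ for any nonnegative function $f$ on the tree for which $(\Delta-P)f$ is the indicator of $p$. To construct such an $f$, note that (10) is equivalent to $k(1+ru)=(1+u)(\ell+ru)$. Hence $\lambda_1=(1+u)/(1+ru)$ and $\lambda_2=1/(1+u)$ satisfy

$$r\lambda_1=1+(r-1)\lambda_1\lambda_2,\qquad k\lambda_2=1+(\ell-1)\lambda_1\lambda_2 .$$

Moving away from $p$, let $f$ be multiplied by $\lambda_1$ on entering a control and by $\lambda_2$ on entering a block. The required equation then holds at every vertex other than $p$. It holds at $p$ if

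$$f(p)=\frac1{k-\ell\lambda_1}=g(u)\quad\text{for a block},\qquad f(p)=\frac1{r(1-\lambda_2)}=\gamma(u)\quad\text{for a control}.$$

So the upper limits of $A_{tt}(s)$, $A_{cc}$ and $A_{ct}$ do not exceed the three stated values.

Suppose that $A_{tt}(s)$ had a smaller limit along a subsequence. Part (a), applied with some $u''>u$, would give $\liminf A_{cc}\ge2\gamma(u'')>2\gamma(u)$ along it, a contradiction. Hence $A_{tt}(s)\to2+2g(u)$, and part (a) supplies the other two limits. □
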